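# Randomized $2^{O(1/\varepsilon)}\mathrm{poly}(n)$-Time Algorithms for the Hypergraphic Steiner Tree Relaxation and for Beating the Minimum Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm which solves the hypergraphic relaxation of the network Steiner tree problem within a factor $1+\varepsilon$ in time $2^{O(1/\varepsilon)}\mathrm{poly}(n)$. The standard method takes time $n^{2^{\Theta(1/\varepsilon)}}$. If the Steiner minimum tree saves a fraction $\varepsilon$ of the minimum spanning tree length, then within the same time bound we find a tree which saves a fraction $\varepsilon^2/2$. Under the randomized Exponential Time Hypothesis, neither task can be done in time $2^{o(1/\varepsilon)}\mathrm{poly}(n)$. Unless $NP\subseteq BPP$, the saving $\varepsilon^2/2$ is optimal for polynomial time, up to a constant factor, for every small fixed $\varepsilon$.

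## 1 Introduction

Let $V$ be the vertex set of a connected network, $|V|=n$, let $d$ be its shortest-path distance, and let $S\subseteq V$ be a set of *terminals*. We write $s$ for the length of a shortest tree containing $S$, the Steiner minimum tree. We write $t_2$ for the length of a minimum spanning tree (MST) of $S$. Then $s\le t_2\le 2s$.

Zelikovsky [20] and Berman and Ramaiyer [2] improved the MST by inserting small trees with positive *gain*, that is, trees which are shorter than the edges they replace. Karpinski and Zelikovsky [15] added the notion of *loss*, which led to the performance ratio 1.55 of Robins and Zelikovsky [18]. The ratio was later reduced to $\ln 4+\varepsilon$ [5, 10, 19] and recently to 1.288 [17]. Ratios below $96/95$ are NP-hard to achieve [8].

The analysis in [15] uses the numbers $t_k$. Here $t_k$ is the largest MST cost obtainable by adding edges between terminals so that no tree with at most $k$ terminals has positive gain. The limit $t_\infty$ is the value of the *hypergraphic relaxation* [6], the linear program behind [5, 10]. It satisfies $t_\infty\le s\le t_\infty\ln 4$, and computing it exactly is strongly NP-hard [10].

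All these algorithms enumerate tuples of at most $k$ terminals. Borchers and Du [3] proved that restricting full components to $k$ terminals costs a factor $1+\Theta(1/\log k)$ in the worst case. So accuracy $\varepsilon$ requires $k=2^{\Theta(1/\varepsilon)}$, and the tuples in [17] are equally large. Karpinski and Zelikovsky already found this approach impractical for $\varepsilon<0.2$. Goemans et al. [10] noted that nothing faster than $n^{2^{\Omega(1/\varepsilon)}}$ was known for the relaxation. Even a search through $k$-tuples in time $2^{O(k)}\mathrm{poly}(n)$ would be doubly exponential in $1/\varepsilon$.

We show that one exponential suffices. We allow trees of any size, and restrict only the number of terminals which are compared with each other at one distance scale. This restriction costs a factor $1+O(1/k)$. It gives randomized algorithms with runtime $2^{O(1/\varepsilon)}\mathrm{poly}(n)$ for three tasks:

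- finding a tree with positive gain, if some tree replaces more than $1+\varepsilon$ times its length (Theorem 2);
- solving the hypergraphic relaxation within a factor $1+\varepsilon$ (Theorem 3);
- finding a Steiner tree of length at most $(1-\varepsilon^2/2)t_2$, if $s\le(1-\varepsilon)t_2$ (Theorem 4).

Throughout, $\mathrm{poly}(n)$ is a polynomial in the input length whose degree does not depend on $\varepsilon$. Under the randomized Exponential Time Hypothesis (ETH), the order $1/\varepsilon$ of the exponent is optimal for all three tasks (Theorem 5). Unless $NP\subseteq BPP$, the quadratic saving is optimal up to a constant factor for small $\varepsilon$. So is the dependence on the loss in the guarantee of [18], when the gain is small compared with the loss (Theorem 6). We do not improve the worst-case ratio 1.288, and our constants are too large for practical use.

Section 2 recalls gains and the relaxation. Section 3 introduces layered trees, and Section 4 shows how to search for them. Sections 5 and 6 give the two applications, and Section 7 gives the lower bounds.

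## 2 Gains, Losses and the Hypergraphic Relaxation

We work in the complete graph on $V$ with lengths $d$, and assume $t_2>0$ and $0<\varepsilon\le1$.

Let $M$ be a spanning tree on $S$ with nonnegative weights, which need not be distances. Let $u(a,b)$ be the largest weight on the path from $a$ to $b$ in $M$, with $u(a,a)=0$. This is an ultrametric, possibly with zero distances. So for $z\ge0$ the relation $u(a,b)\le z$ is an equivalence. Its classes are the *$z$-clusters*, and $[a]_z$ is the class of $a$. Let $N_z(A)$ be the number of $z$-clusters meeting a set $A\subseteq S$.

By Kruskal's algorithm, the weight of $M$ is $\int_0^\infty (N_z(S)-1)\,dz$. If we join the terminals of a nonempty set $A$ by zero-cost edges, the MST cost decreases by
$$\mathrm{drop}(A)=\int_0^\infty (N_z(A)-1)\,dz .$$
This is also the MST cost of $A$ under $u$. For a tree or a set of nodes, $N_z$ and drop refer to its terminals, and the drop is zero if there are none. The *gain* of a tree $K$ is $\mathrm{drop}(K)-d(K)$. Its *loss* is the least length of a forest in $K$ which connects each of its Steiner points to a terminal [15].

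We use the directed form of the relaxation [5]. Fix a root $\rho\in S$. A *column* is a pair $(K,v)$ of a tree and one of its terminals. It *leaves* a set $U\subseteq S$ if $K$ has a terminal in $U$ and $v\notin U$. Then
$$t_\infty=\min\Big\{\sum d(K)\,x_{K,v}\ :\ x\ge0,\ \sum_{(K,v)\text{ leaves }U}x_{K,v}\ge1\ \text{ for all }\emptyset\ne U\subseteq S\setminus\{\rho\}\Big\}.\tag{1}$$
We take (1) as the definition of $t_\infty$; see [6] for the equivalent forms. Allowing only full components does not change the value, since a column can be split into full components directed towards $v$.

Every feasible $x$ satisfies the Bridge Lemma of [5]:
$$\mathrm{drop}(S)\le\sum x_{K,v}\,\mathrm{drop}(K).\tag{2}$$
Indeed, $N_z(S)-1$ of the $z$-clusters avoid $\rho$, and $(K,v)$ leaves at most $N_z(K)-1$ of them. Sum their constraints and integrate over $z$. If $M$ is the MST of $S$, then $\mathrm{drop}(K)\le2d(K)$. Hence $t_2/2\le t_\infty\le s$.

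## 3 Layered Trees

In this section and the next, several nodes of a tree may lie at the same vertex of $V$. The image of such a tree contains an ordinary tree with the same terminals and no greater length.

Fix integer *thresholds* $0=z_0<z_1<\dots<z_h$. For $i<h$ and nonempty $A$ put
$$\mathrm{drop}_i(A)=\int_{z_i}^{z_{i+1}}(N_z(A)-1)\,dz,$$
and put $\mathrm{drop}_i(\emptyset)=0$. A *layered* tree or forest has a label from $\{0,\dots,h\}$ on each edge. Its *$i$-groups* are the connected components which remain when all edges with labels above $i$ are deleted. Its *local drop* is
$$\sum_{i<h}\ \sum_{i\text{-groups }Q}\mathrm{drop}_i(Q).$$

The local drop never compares terminals from different $i$-groups at scale $i$. It may therefore count one cluster many times and exceed the true drop. The next lemma shows that this does no harm.

**Lemma 1** *In polynomial time one can delete edges from a layered tree so that the drops of the remaining components sum to at least the local drop of the tree.*

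**Proof.** Suppose that two nodes of one component lie at terminals $a$ and $b$, that the largest label on the path between them is $i$, and that $u(a,b)\le z_i$. Delete an edge with label $i$ from this path.

The $j$-groups with $j<i$ do not change. For $j\ge i$, the $j$-group $Q$ containing the path splits into $Q'$ and $Q''$. For every $z\ge z_i$ both parts meet the cluster $[a]_z=[b]_z$, so
$$N_z(Q)-1\le (N_z(Q')-1)+(N_z(Q'')-1).$$
Thus the local drop does not decrease.

Repeat this while possible. At the end, terminals in different $j$-groups of one component $K$ satisfy $u(a,b)>z_{j+1}$. So for $z<z_{j+1}$ the $j$-groups of $K$ meet disjoint sets of $z$-clusters. This gives $\sum_Q\mathrm{drop}_j(Q)\le\mathrm{drop}_j(K)$. Now sum over $j$ and $K$. $\diamondsuit$

In particular, a layered tree whose local drop exceeds its length contains a tree with positive gain. Conversely, a few terminals in each group account for almost all the drop of any tree. The following theorem takes the place of the Borchers–Du bound.

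**Theorem 1** *Let $u$ have integer values at most $W$, and let $k=2^r$. Let $K$ be a tree on a subset of $V$ with $\mathrm{drop}(K)>0$. Then there exist*

- *thresholds $z_1,\dots,z_h$ which are powers of two below $2W$;*
- *a rooted layered tree $K'$ of length $d(K)$, with at most $4n$ nodes and at most two children per node;*
- *sets of leaves $R_0\supseteq R_1\supseteq\cdots$, empty from $R_h$ on, where the leaves of $R_i$ lie at terminals in distinct $z_i$-clusters,*

*with the following properties.*

*(i) If an $i$-group $Q$ has more than one node, then $|Q\cap R_{i+j}|\le k/2^j$ for all $j\ge0$.*

*(ii) If an $i$-group $Q$ has more than one node, then at most one edge goes from a node of $Q$ to a child outside $Q$.*

*(iii) $\displaystyle\sum_{i<h}\sum_{i\text{-groups }Q}\mathrm{drop}_i(Q\cap R_i)\ge(1-512/k)\,\mathrm{drop}(K)$.*

**Proof.** Root $K$ and attach a new leaf to each terminal by a zero-length edge. Replace each node with more than two children by a zero-length path. This gives $K'$.

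*Thresholds.* Put $f(z)=N_z(K)-1$ and $m_i=f(z_i)$. While $m_i>0$, let $z_{i+1}$ be the least of $1,2,4,\dots$ with $f(z_{i+1})\le m_i/4$. Stop when $m_h=0$. Since $f$ vanishes from $W$ on, $z_h<2W$.

We have $f(z)>m_i/4$ for all $z\le z_{i+1}/2$. This follows from minimality if $z_{i+1}\ge2$, and from the integrality of $u$ if $z_{i+1}=1$. The numbers $m_i$ decrease by factors of at least 4. Hence, for every $z$, the sum of the $m_i$ with $z\le z_{i+1}/2$ is at most $\frac43\cdot4f(z)$. Integration over $z$ gives
$$\sum_{i<h}m_iz_{i+1}\le\frac{32}{3}\,\mathrm{drop}(K).\tag{3}$$

For $i=h-1,\dots,0$, extend $R_{i+1}$ to a set $R_i$ which has one new leaf in each $z_i$-cluster meeting $K$. Then $|R_i|=m_i+1\le2m_i$ for $i<h$. Thus $|R_{i+j}|\le 2m_i/4^j$ for all $j\ge0$.

*Cuts.* Let $R$ be a set of leaves and $p\ge1$. By deleting at most $2|R|/p$ edges we can ensure that each component has at most $p$ leaves from $R$. Indeed, while the root component has more, take a lowest node in it with more than $p$ of them below it. One of its children has more than $p/2$ and at most $p$ of them in its subtree. Cut off this child.

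For $i<h$, let $B_i$ consist of these edges for $R=R_{i+j}$ and $p=k/2^j$, $j=0,\dots,r$, together with the edges at the leaves of $R_{i+r+1}$. Then
$$|B_i|\le\sum_{j=0}^r\frac{4m_i}{2^jk}+\frac{2m_i}{4^{r+1}}\le\frac{9m_i}{k}.$$
So $C_i=B_i\cup\dots\cup B_{h-1}$ has at most $12m_i/k$ edges.

A *branch* of a node is an edge to a child together with the subtree of this child. Call a node *$i$-branching* if it has two branches which both contain an edge of $C_i$. There are at most $|C_i|$ such nodes. Let $\bar C_i$ consist of $C_i$ and all edges incident with $i$-branching nodes. Then
$$|\bar C_i|\le 48m_i/k,\qquad \bar C_0\supseteq\bar C_1\supseteq\dots\supseteq\bar C_h=\emptyset .$$
Label each edge with the least $i$ for which it is not in $\bar C_i$. The $i$-groups are now the components of $K'-\bar C_i$.

Property (i) holds because $B_i\subseteq\bar C_i$. For (ii), note that every edge of $\bar C_i$ belongs to $C_i$ or has an edge of $C_i$ below it. If two edges go down from $Q$, they lie in different branches of some node of $Q$. This node is $i$-branching, so it is the only node of $Q$.

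For (iii), let $z_i\le z<z_{i+1}$. Then $N_z(R_i)=N_z(K)$, and there are $|\bar C_i|+1$ groups. So the sum of $N_z(Q\cap R_i)-1$ over the $i$-groups meeting $R_i$ is at least $f(z)-|\bar C_i|$. By (3), the left side of (iii) is at least
$$\mathrm{drop}(K)-\frac{48}{k}\sum_{i<h}m_iz_{i+1}\ge\Big(1-\frac{512}{k}\Big)\mathrm{drop}(K).\qquad\diamondsuit$$

## 4 Finding a Tree with Positive Gain

**Theorem 2** *There is a randomized algorithm with runtime $2^{O(1/\varepsilon)}\mathrm{poly}(n)$ which, given a network, a weighted spanning tree $M$ on $S$ and $\varepsilon$, either returns a tree with positive gain or fails. If some tree $K$ has $\mathrm{drop}(K)>(1+\varepsilon)d(K)$, then it fails with probability at most $1/2$.*

We first assume that $u$ and $d$ are integral and that the thresholds and $k=2^r$ are given. The triangle inequality for $d$ is not used in the search.

We assemble layered trees from pieces with two ends, as in top trees [1]. A *piece* is a layered tree with an *upper end*, a *lower end* and a *level* in $\{0,\dots,h\}$. Its nodes may hold *tokens* from $\{0,\dots,h-1\}$. There are four instructions.

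- *Node*$(v,i,J)$ creates a piece of level $i$ with a single node at $v$. The node holds the tokens of $J\subseteq\{i,\dots,i+r\}$, and $J$ is empty unless $v\in S$.
- *Join* takes two pieces of the same level $i$. It adds an edge with label $i$ from the lower end of the first to the upper end of the second. The result has the upper end of the first piece and the lower end of the second.
- *Reset* moves the lower end of a piece to its upper end.
- *Raise* increases the level of a piece from $i<h$ to $i+1$. It *earns* $\mathrm{drop}_i$ of the holders of token $i$ in the piece.

A *program* is a postfix sequence of exactly $L=4n(h+3)$ instructions which builds one piece of level $h$. Its *value* is its total earnings minus the length of this piece. It is *light* if every piece of level $i$ built along the way has at most $k/2^j$ holders of token $i+j$, for all $i$ and all $j\ge0$.

**Lemma 2** *(a) A program earns at most the local drop of the tree it builds.*

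*(b) The tree $K'$ of Theorem 1 is built by a light program which earns the sum in (iii). Whenever this program raises a piece from level $i$, the holders of token $i$ lie in distinct $z_i$-clusters.*

**Proof.** (a) A piece raised from level $i$ has only labels at most $i$, and the edges attached to it later have larger labels. So it is an $i$-group of the final tree. Also, $\mathrm{drop}_i$ is monotone under inclusion.

(b) By induction on $i$ we build each $i$-group $Q$ with more than one node as a piece of level $i$. Its upper end is its top node. If an edge goes down from $Q$, the lower end is the endpoint of this edge in $Q$; call this node the *exit*.

The *parts* of $Q$ are its $(i-1)$-groups, or its nodes if $i=0$. A part with several nodes has been built already, and we raise it. A part with one node $x$ is created at level $i$ with the tokens $\{j\ge i: x\in R_j\}$. By (i), these tokens are at most $i+r$.

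Now combine the parts bottom-up. By (ii), a part with several nodes has at most one child part, which is attached at its lower end. So one Join suffices. For a part with one node, join the pieces of its children in turn, leaving a piece with the exit for last. Apply Reset after joining each piece which does not contain the exit.

All these pieces are subsets of $Q$, so the program is light by (i). The holders of token $i$ in $Q$ are the nodes of $Q\cap R_i$, and groups with one node contribute nothing to (iii). We use at most $4n$ instructions of each of the first three kinds and at most $4nh$ Raises. Pad the program with Resets. $\diamondsuit$

**Remark 1** *A piece of a light program has fewer than $2k$ tokens which are still to be used. Dynamic programming over the lists of their holders therefore finds a best light program deterministically, with $n^{O(k)}$ states.*

To remove $k$ from the exponent of $n$, we encode the holders in an exterior algebra, as in [4, 9]. The drop will appear as the degree of a determinant. Such a representation of subtree weights is known in tropical geometry [13].

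We work in characteristic 2. Take commuting generators $e_{i,c}$, for $i<h$ and $0\le c<k$, with $e_{i,c}^2=0$. Take a variable $\tau$, and a variable $\xi_{z,C,c}$ for every integer $0\le z<z_h$, every $z$-cluster $C$ and every $1\le c<k$. For $a\in S$ put
$$x_i(a)=e_{i,0}+\sum_{z=z_i}^{z_{i+1}-1}\tau^{\,z-z_i+1}\sum_{c=1}^{k-1}\xi_{z,[a]_z,c}\,e_{i,c}.$$
Let $\varphi_i$ send each monomial $e_{i,0}e_{i,1}\cdots e_{i,m-1}$, $0\le m\le k$, to 1, and every other monomial in $e_{i,0},\dots,e_{i,k-1}$ to 0. Extend it linearly over all other generators and variables.

**Lemma 3** *Let $a_1,\dots,a_m\in S$, $m\le k$, and let $\Delta=\varphi_i\big(x_i(a_1)\cdots x_i(a_m)\big)$. If two entries of the list lie in one $z_i$-cluster, then $\Delta=0$. Otherwise $\Delta\neq0$, and its degree in $\tau$ is $\mathrm{drop}_i(\{a_1,\dots,a_m\})$.*

**Proof.** For $m\le1$ we have $\Delta=1$. In general, since the characteristic is 2, $\Delta$ is the determinant whose rows are the first $m$ coordinates of the $x_i(a_j)$. Two terminals in one $z_i$-cluster give equal rows.

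Otherwise put $\bar u(a,b)=\min(u(a,b),z_{i+1})-z_i\ge1$ for distinct $a,b$ in the list. Take a rooted MST of the list under $\bar u$. Its weight is $\mathrm{drop}_i(\{a_1,\dots,a_m\})$. Working from the leaves up, subtract from each row the row of its parent. Then expand along column 0. We are left with one row for each MST edge $ab$. This row has degree $\bar u(a,b)$, and its leading coefficients are
$$\xi_{z,[a]_z,c}+\xi_{z,[b]_z,c}\quad(c=1,\dots,m-1),\qquad z=z_i+\bar u(a,b)-1 .$$

By Kruskal's algorithm, the MST edges with a given $z$ form a forest on the $z$-clusters. So in each column the $m-1$ leading coefficients are linearly independent linear forms. Different columns use different variables. Hence the matrix of leading coefficients can be specialized to the identity, and its determinant is not zero. $\diamondsuit$

**Proof of Theorem 2.** *Rounding.* Suppose that $\mathrm{drop}(K)>(1+\varepsilon)d(K)$, so that $d(K)\le(1-\varepsilon/2)\,\mathrm{drop}(K)$. Let $Y>0$ be the largest value of $u$ on the terminals of $K$. Then $Y\le \mathrm{drop}(K)$. We try all positive weights of $M$ as $Y$. Put
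$$\eta=\frac{\varepsilon Y}{16n},\qquad u'=\Big\lfloor\frac{\min(u,Y)}{\eta}\Big\rfloor,\qquad d'=\Big\lceil\frac{\min(d,nY)}{\eta}\Big\rceil .$$
Then $u'$ is an integral ultrametric bounded by $W=16n/\varepsilon$.

Every rounded drop is less than $nY/\eta$. So a tree with positive rounded gain has no edge longer than $nY$, and its true gain is positive too.

Let $k$ be the least power of two which is at least $2048/\varepsilon$. We try all sets of powers of two below $2W$ as thresholds; there are $O(W)$ such sets. By Theorem 1 and Lemma 2(b), one of our choices admits a light program $P^*$ for $u',d'$ whose value $D$ satisfies
$$\eta D\ge\Big(1-\frac\varepsilon4\Big)(\mathrm{drop}(K)-n\eta)-d(K)-n\eta\ge\frac{\varepsilon Y}{4}-2n\eta>0 .$$

*The generating polynomial.* Take a variable $y_{p,I}$ for each position $p\le L$ and each instruction $I$. Assign weights to the pieces built by a program as follows.

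- Node$(v,i,J)$ gives $\prod_{j\in J}x_j(v)$.
- Join multiplies the two weights and $\tau^{-d'(e)}$, where $e$ is the new edge.
- Reset keeps the weight.
- Raise from level $i$ applies $\varphi_i$.

After instruction $I$ in position $p$, also multiply by $y_{p,I}$. Then, if the piece has level $i$, discard every monomial which for some $j\ge0$ has more than $k/2^j$ generators $e_{i+j,c}$.

The weight of a piece of level $i$ is a product of a scalar and of the forms $x_j(a)$, one for each $j\ge i$ and each holder $a$ of token $j$. So a program which is not light gets weight zero. In a light program nothing is discarded, and its final weight is
$$\Big(\prod_{p=1}^L y_{p,I_p}\Big)\,\tau^{-\text{length}}\prod_{\text{Raises}}\Delta ,\tag{4}$$
with $\Delta$ as in Lemma 3. The degree of (4) in $\tau$ is at most the value of the program, with equality for $P^*$.

Let $Z$ be the sum of the weights of all programs. Distinct programs have distinct monomials in the variables $y$. Hence the coefficient of $\tau^D$ in $Z$ is a nonzero polynomial in $y$ and $\xi$. Its degree is at most $L(k+1)$. Substitute for $y$ and $\xi$ independent uniform elements of a field of characteristic 2 with at least $2L(k+1)$ elements. By the Schwartz–Zippel lemma, with probability at least $1/2$ the result has positive degree in $\tau$.

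*Evaluation.* After the substitution we compute $Z$ by dynamic programming. A state consists of an interval of positions, the vertices of the two ends, and a level. Its entry is the sum of the weights of all instruction sequences in these positions which build one piece with these data. Join is bilinear, while Reset, Raise and discarding are linear. So each entry is a sum of polynomially many terms computed from entries for shorter intervals.

The exponents of $\tau$ are bounded by a polynomial in $n/\varepsilon$. An entry of level $i$ involves only the generators $e_{i+j,c}$ with $0\le j\le r$. The number of admissible monomials in them is at most
$$\prod_{j=0}^{r}\ \sum_{m\le k/2^j}\binom km\le\exp\Big(k\sum_{j\ge0}\frac{1+j\ln2}{2^j}\Big)=2^{O(k)} .$$
Thus $Z$ is computed in time $2^{O(k)}\mathrm{poly}(n)$.

*Extraction.* Suppose that $Z$ has positive degree. Each program has exactly one instruction in position 1. Therefore, for some instruction $I$, the degree stays positive when all $y_{1,I'}$ with $I'\ne I$ are set to zero. We find such an $I$ by trial, and continue in the same way with positions $2,\dots,L$.

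At the end a single program remains. Its weight has positive degree, so its value is positive. Lemmas 2(a) and 1 now give a tree with positive rounded gain. If no choice of $Y$ and thresholds gives positive degree, the algorithm fails. $\diamondsuit$

In the next two sections we make polynomially many calls to this algorithm, and repeat each call often enough. Then with probability at least $2/3$ no call fails when its hypothesis holds. We assume this event in the proofs.

## 5 Approximating the Hypergraphic Relaxation

A dual solution of (1) is a weighted family of sets, whereas Theorem 2 expects a spanning tree. The following lemma converts one into the other.

**Lemma 4** *Given a multiset $\mathcal U$ of nonempty subsets of $S\setminus\{\rho\}$, one can find in time polynomial in $n$ and $|\mathcal U|$ a spanning tree $M$ on $S$ of weight $|\mathcal U|$ with the following property. Every tree $K$ which contains a terminal has a terminal $v$ such that $(K,v)$ leaves at least $\mathrm{drop}(K)$ sets of $\mathcal U$.*

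**Proof.** While two sets intersect and neither contains the other, replace them by their union and their intersection. This does not increase the number of sets left by any column. It increases $\sum|U|^2$, so it stops after at most $n^2|\mathcal U|$ steps. Thus we may assume that $\mathcal U$ is laminar.

Let $q(a)$ be the number of sets containing $a$. Order $S$ by nondecreasing $q$, with $\rho$ first. The first terminal of a set is its *owner*. For $a\ne\rho$, take the smallest set which contains $a$ but is not owned by $a$. The parent of $a$ is the owner of this set, or $\rho$ if there is no such set. The edge from $a$ to its parent gets weight $w(a)$, the number of sets owned by $a$. Parents precede their children, so we obtain a spanning tree $M$ of weight $|\mathcal U|$.

A set which contains $b$ and is not owned by $b$ contains the parent of $b$. Hence the owner of a set containing $b$ is $b$ or an ancestor of $b$, and the set contains the whole path between them.

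Let $b$ be equal to $a\neq\rho$ or a descendant of $a$. A set which contains $b$ and is owned by a proper ancestor of $a$ also contains $a$. There are at most $q(a)-w(a)$ such sets. Since $q(b)\ge q(a)$, at least $w(a)$ sets contain $b$ and have their owner on the path from $b$ to $a$.

Given $K$, delete from $M$ edges of total weight $\mathrm{drop}(K)$ so that each component contains exactly one terminal of $K$. Let $v$ be the one in the component of $\rho$. Every set containing $v$ has its owner in this component.

Consider any other component, with top node $a$ and terminal $b$ of $K$. At least $w(a)$ sets contain $b$ and have their owner in that component. The column $(K,v)$ leaves all of them. These weights $w(a)$ sum to $\mathrm{drop}(K)$. $\diamondsuit$

**Theorem 3** *A randomized algorithm finds in time $2^{O(1/\varepsilon)}\mathrm{poly}(n)$, with probability at least $2/3$, a feasible solution of (1) of cost at most $(1+\varepsilon)t_\infty$.*

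**Proof.** We use the ellipsoid method with approximate separation in the dual, following Karmarkar and Karp [14]. Put $\delta=\varepsilon/5$. For $\beta>0$ consider the following system in variables $p_t(a)\in[0,\beta]$, where $t,a\in S$:
$$p_t(\rho)=0\ \text{ for all }t,\qquad \sum_tp_t(t)=\beta,\tag{5}$$
$$\sum_t\Big(\max_{a\in K\cap S}p_t(a)-p_t(v)\Big)\le d(K)\quad\text{for all columns }(K,v).\tag{6}$$
Each constraint (6) is a finite set of linear inequalities of polynomial encoding length.

Let $p$ satisfy the bounds and (5). For each $t$, consider the level sets $\{a:p_t(a)\ge z\}$ with $0<z\le p_t(t)$. Weight each of them by the length of its range of $z$. This gives at most $n^2$ nonempty sets which avoid $\rho$ and have total weight $\beta$. The weight of the sets left by $(K,v)$ is at most the left side of (6).

Round the weights down to multiples of $\delta\beta/n^2$ and apply Lemma 4 with this unit. We obtain a spanning tree $M$ of weight at least $(1-\delta)\beta$. Apply Theorem 2 to $M$ with accuracy $\delta$.

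If it returns a tree $K$, then by Lemma 4 the point $p$ violates (6) for some $(K,v)$. If it fails, we abandon this value of $\beta$. In that case $\mathrm{drop}(K)\le(1+\delta)d(K)$ for all $K$, and (2) gives
$$(1-\delta)\beta\le(1+\delta)t_\infty .\tag{7}$$

Run the ellipsoid method [11] with this separation routine. If $\beta$ is not abandoned, the method stops with polynomially many columns for which (5) and (6) are already infeasible.

We claim that (1), restricted to these columns, has a solution of cost below $\beta$. Otherwise duality gives weights $y_U\ge0$ of sum $\beta$ such that each listed column $(K,v)$ leaves sets of total weight at most $d(K)$. Assign each $U$ to one of its elements. Let $p_t(a)$ be the weight of the sets which are assigned to $t$ and contain $a$. Then $p$ satisfies the bounds, (5) and the listed constraints (6), a contradiction.

The restricted program is solvable in polynomial time, since its constraints are separated by minimum cuts. Try $\beta=(1+\delta)^jt_2/2$ for $j=0,1,\dots$, up to $2t_2$, and take the first value which is not abandoned. By (7) and $t_2/2\le t_\infty\le t_2$, this value exists and satisfies
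$$\beta\le\frac{(1+\delta)^2}{1-\delta}\,t_\infty\le(1+\varepsilon)t_\infty.\qquad\diamondsuit$$

## 6 Beating the Minimum Spanning Tree

We combine Theorem 2 with the loss contraction of Robins and Zelikovsky [18]; see also [7]. The only fact needed about the loss is that it is at most half of the length [15].

**Theorem 4** *If $s\le(1-\varepsilon)t_2$, then a randomized algorithm finds in time $2^{O(1/\varepsilon)}\mathrm{poly}(n)$, with probability at least $2/3$, a Steiner tree of length at most $(1-\varepsilon^2/2)t_2$.*

**Proof.** Note that $\varepsilon\le1/2$. Put $\delta=\varepsilon/30$, $\gamma=0.9\varepsilon$ and $s'=(1-\gamma)t_2$. Then $s'\ge(1+\delta)^2s$. We maintain a spanning tree $M$ on $S$ of weight $m$, starting with the MST.

In one step we call Theorem 2 with accuracy $\delta$ and lengths $\theta d$, for all $\theta=(1+\delta)^j$ in $[1,2]$. If all calls fail, we stop. Otherwise we take the largest successful $\theta$ and its tree $K$, which satisfies $\mathrm{drop}(K)>\theta d(K)$.

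The Steiner minimum tree has drop $m\le2s$. So every $\theta$ with $(1+\delta)\theta s<m$ succeeds. It follows that we stop only when $m\le s'$, and that the chosen $\theta$ is at least $\max(1,m/s')$.

Delete the Steiner leaves of $K$, shortcut its Steiner points of degree two, and root it at a terminal. For each Steiner point, buy the shortest edge to a child. The bought edges form paths, each with exactly one terminal, and their total length $l$ is at most $d(K)/2$. Contracting them turns $K$ into a tree of weight $d(K)-l$ on its terminals. Add the edges of this tree to $M$, and replace $M$ by an MST of the union. Its weight $m'$ satisfies
$$m-m'\ge\mathrm{drop}(K)-d(K)+l>(\theta-1)d(K)+l\ge(2\theta-1)\,l .$$
Therefore
$$l\le\int_{m'}^{m}\frac{dx}{\max(1,\,2x/s'-1)} .\tag{8}$$

Every weight in $M$ is one of at most $n^2$ distances. In a step, no entry of the sorted list of weights increases and some entry decreases. So there are at most $n^3$ steps.

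At the end, replace each edge of $M$ by the edge of the network it came from. Together with the bought edges, these connect $S$. By (8), their total length is at most
$$s'+\frac{s'}{2}\ln\Big(\frac{2t_2}{s'}-1\Big)=\Big(1-\gamma+\frac{1-\gamma}{2}\ln\frac{1+\gamma}{1-\gamma}\Big)t_2\le\Big(1-\frac{\gamma^2}{1+\gamma}\Big)t_2 .$$
Here we used $\ln\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma}{1-\gamma^2}$. Finally, $\gamma^2/(1+\gamma)\ge0.81\varepsilon^2/1.45>\varepsilon^2/2$. $\diamondsuit$

## 7 Lower Bounds

Both lower bounds use one construction. Let $H$ be a graph whose vertices have colors from a set $\Gamma$. Let $B$ and $b$ be positive integers, and suppose that each connected component of $H$ has at most $2B$ colors. Put
$$\mu=1+\frac1b\Big(\frac12+\frac1{2B}\Big)\le2 .$$
The terminals are a root $\rho$ and $b$ copies of each color. The Steiner points are the vertices of $H$. The network has the following edges:

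- the edges of $H$, of length $1/2$;
- edges of length 1 from each vertex of $H$ to $\rho$ and to the copies of its color;
- an edge of length $\mu$ from each copy to $\rho$.

All distances between terminals are at least $\mu$, so $t_2=\mu b|\Gamma|$. Call a family of disjoint connected vertex sets of $H$ *rainbow* if no color occurs twice in its union.

**Lemma 5** *$t_2-s$ is the maximum of $\sum_j(|A_j|-B)/(2B)$ over all rainbow families $\{A_j\}$.*

**Proof.** For a set $A_j$ of a rainbow family, take a spanning tree of $A_j$, one edge to $\rho$, and the edges to the copies of its colors. This replaces $b|A_j|$ edges of length $\mu$ and saves $(|A_j|-B)/(2B)$.

Conversely, root a Steiner minimum tree of the network at $\rho$, and charge each edge to its lower endpoint. Let $A_1,A_2,\dots$ be the components of the subgraph of $H$ induced by its Steiner points. A copy whose color occurs in no $A_j$ pays $\mu$, and any other copy pays at least 1. Some vertex of $A_j$ has a terminal as its parent, so $A_j$ pays at least $(|A_j|+1)/2$.

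Let $c_j$ be the number of colors of $A_j$ which occur in no earlier set. Then
$$t_2-s\le\sum_j\Big(\frac{c_j-B}{2B}-\frac{|A_j|-c_j}{2}\Big).$$
Since $c_j\le2B$, a term can be positive only if $c_j=|A_j|$. The sets with this property form a rainbow family. $\diamondsuit$

By the sparsification lemma [12], randomized ETH implies that 3-SAT with $m$ clauses has no randomized algorithm with runtime $2^{o(m)}$.

**Theorem 5** *Under randomized ETH, no randomized algorithm distinguishes $s\le(1-\varepsilon)t_2$ from $t_\infty=s=t_2$ in time $2^{o(1/\varepsilon)}\mathrm{poly}(n)$. Hence $O(1/\varepsilon)$ cannot be replaced by $o(1/\varepsilon)$ in Theorem 2, 3 or 4.*

**Proof.** We use a folklore encoding of satisfiability by paths with distinct colors. Given a formula with $m$ clauses, give each occurrence of a literal its own color. Take a sequence of junction vertices with private colors, with one gap for each variable and one for each clause.

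Bridge the gap of a variable by two paths. One has a vertex for each positive occurrence of the variable, and the other for each negative occurrence. Bridge the gap of a clause by parallel one-vertex paths, one for each of its occurrences.

A path through all gaps uses up the colors of one literal of each variable; regard this literal as false. So a path with distinct colors from the first junction to the last exists if and only if the formula is satisfiable.

Let $c=O(m)$ be the number of colors so far. To each of the two end junctions attach a tail of $2c$ vertices with private colors. This is $H$, and $|\Gamma|=5c$. Take $B=3c$ and $b=1$, so that $t_2\le10c$.

If the formula is satisfiable, some connected set of at least $4c$ vertices has distinct colors. Then $t_2-s\ge1/6\ge\varepsilon t_2$ for $\varepsilon=1/(60c)$.

Otherwise a connected set with distinct colors meets at most one tail, and so has at most $3c$ vertices. Then $s=t_2$. No tree has positive gain with respect to the MST, and (2) gives $t_\infty=t_2$.

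Each of Theorems 2, 3 and 4 distinguishes these two cases. $\diamondsuit$

For the second bound we use the hardness of set packing proved by Lee, Svensson and Thiery [16]. Let $q=6R$, where $R$ is a sufficiently large fixed prime. For a family of $q$-element subsets of an $N$-element set, let $\nu$ be the largest number of disjoint members. Unless $NP\subseteq BPP$, no randomized polynomial-time algorithm distinguishes
$$\nu\ge\frac{N}{2q}\qquad\text{from}\qquad \nu\le\frac{13N}{q^2}.\tag{9}$$
This is their Theorem 4.1 for arity 6, followed by the reduction in their Theorem 3.1. That reduction has $R^2$ elements per variable, so the number of constraints is at most $N/q$. By their Claims 4.5 and 4.6, it can be taken arbitrarily close to $N/q$.

**Theorem 6** *There are constants $c_0,c_1>0$ such that the following holds for all fixed $0<\lambda\le1$ and $0<\varepsilon\le c_0\lambda$. Unless $NP\subseteq BPP$, no randomized polynomial-time algorithm distinguishes the following cases.*

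*(A) $s\le(1-\varepsilon)t_2$, and some Steiner minimum tree has loss at most $\lambda t_2$ and full components with at most $1/\varepsilon$ terminals.*

*(B) $s\ge(1-c_1\varepsilon^2/\lambda)\,t_2$.*

**Proof.** Put $b=\lceil1/\lambda\rceil\le2/\lambda$. By Bertrand's postulate, choose $q=6R$ with $R$ prime and
$$\frac1{96\varepsilon b}<q\le\frac1{48\varepsilon b}.$$
If $c_0$ is small, then $R$ is large enough for (9).

Take three colors for each element. For each set of the family, $H$ has a separate path with $3q$ vertices. Its first, second and last thirds carry the first, second and third colors of the elements of the set. Put $B=2q$.

A subpath with more than $B$ vertices contains the whole middle third. In Lemma 5 it contributes at most $1/4$, with equality for the whole path. Therefore
$$t_2-s=\nu/4,\qquad 3Nb\le t_2\le6Nb .$$

If $\nu\ge N/(2q)$, then $(t_2-s)/t_2\ge1/(48qb)\ge\varepsilon$. The optimal tree given by Lemma 5 uses at most $N/q$ paths. Each of them, with its edge to $\rho$, has length at most $2q$. So the loss is at most $2N\le\lambda t_2$. A full component has at most $3qb+1\le1/\varepsilon$ terminals.

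If $\nu\le13N/q^2$, then $(t_2-s)/t_2\le13/(12q^2b)\le20000\,\varepsilon^2/\lambda$. $\diamondsuit$

An algorithm which saves more than $c_1\vareps^{\vphantom{2}}$ would be needed to separate the two cases; precisely, any algorithm which always saves more than a fraction $c_1\varepsilon^2/\lambda$ in case (A) distinguishes (A) from (B). With $\lambda=1$, Theorems 4 and 6 give the following.

**Corollary 1** *Assume $NP\not\subseteq BPP$, and fix $0<\varepsilon\le c_0$. On instances with $s\le(1-\varepsilon)t_2$, the largest fraction of $t_2$ which a randomized polynomial-time algorithm can guarantee to save lies between $\varepsilon^2/2$ and $c_1\varepsilon^2$.* $\diamondsuit$

In case (A), the guarantee of Robins and Zelikovsky [18] is a saving of at least the fraction $\varepsilon-\lambda\ln(1+\varepsilon/\lambda)\ge\varepsilon^2/(2\varepsilon+2\lambda)$. So under the assumptions of Theorem 6, its dependence on both gain and loss is optimal up to a constant factor.

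## 8 Open Problems

Remark 1 makes Theorems 2–4 deterministic with runtime $n^{O(1/\varepsilon)}$. We do not know whether $2^{O(1/\varepsilon)}\mathrm{poly}(n)$ is possible without randomness. We also do not know whether the saving $\Omega(\varepsilon^2/\lambda)$ for trees of loss $\lambda t_2$, $\lambda\ge\varepsilon$, can be reached in this time, since the cuts in Lemma 1 may increase the loss. The constant in Corollary 1 is undetermined. So is the approximability threshold of the network Steiner tree problem, for which Karpinski and Zelikovsky asked.

## References

[1] S. Alstrup, J. Holm, K. de Lichtenberg, M. Thorup. *Maintaining information in fully dynamic trees with top trees.* ACM Trans. Algorithms 1: 243–264, 2005.

[2] P. Berman, V. Ramaiyer. *Improved approximations for the Steiner tree problem.* J. Algorithms 17: 381–408, 1994.

[3] A. Borchers, D.-Z. Du. *The k-Steiner ratio in graphs.* SIAM J. Comput. 26: 857–869, 1997.

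[4] C. Brand, H. Dell, T. Husfeldt. *Extensor-coding.* STOC 2018.

[5] J. Byrka, F. Grandoni, T. Rothvoß, L. Sanità. *Steiner tree approximation via iterative randomized rounding.* J. ACM 60(1), 2013.

[6] D. Chakrabarty, J. Könemann, D. Pritchard. *Hypergraphic LP relaxations for Steiner trees.* arXiv:0910.0281, 2009.

[7] D. Chakrabarty, J. Könemann, D. Pritchard. *Integrality gap of the hypergraphic relaxation of Steiner trees: a short proof of a 1.55 upper bound.* arXiv:1006.2249, 2010.

[8] M. Chlebík, J. Chlebíková. *The Steiner tree problem on graphs: inapproximability results.* Theoret. Comput. Sci. 406: 207–214, 2008.

[9] E. Eiben, T. Koana, M. Wahlström. *Determinantal sieving.* SODA 2024.

[10] M. X. Goemans, N. Olver, T. Rothvoß, R. Zenklusen. *Matroids and integrality gaps for hypergraphic Steiner tree relaxations.* STOC 2012; arXiv:1111.7280.

[11] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

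[12] R. Impagliazzo, R. Paturi, F. Zane. *Which problems have strongly exponential complexity?* J. Comput. Syst. Sci. 63: 512–530, 2001.

[13] B. Iriarte Giraldo. *Dissimilarity vectors of trees are contained in the tropical Grassmannian.* Electron. J. Combin. 17, 2010.

[14] N. Karmarkar, R. M. Karp. *An efficient approximation scheme for the one-dimensional bin-packing problem.* FOCS 1982.

[15] M. Karpinski, A. Zelikovsky. *1.757 and 1.267-approximation algorithms for the network and rectilinear Steiner tree problems.* See also *New approximation algorithms for the Steiner tree problems*, J. Comb. Optim. 1: 47–65, 1997.

[16] E. Lee, O. Svensson, T. Thiery. *Asymptotically optimal hardness for k-set packing and k-matroid intersection.* arXiv:2409.17831, 2024.

[17] A. Li, J. Zeng, I. Zhang, S. Zhang. *An improved Steiner tree approximation algorithm.* arXiv:2612.27841, 2026.

[18] G. Robins, A. Zelikovsky. *Tighter bounds for graph Steiner tree approximation.* SIAM J. Discrete Math. 19: 122–134, 2005.

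[19] V. Traub, R. Zenklusen. *Local search for weighted tree augmentation and Steiner tree.* SODA 2022; arXiv:2107.07403.

[20] A. Zelikovsky. *An 11/6-approximation algorithm for the network Steiner problem.* Algorithmica 9: 463–470, 1993.
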